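\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Complexity of Least Squares with a Nonconvex Regularizer\\ by Hiding Nonconvexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moving the concave part of a regularizer into the loss makes each iteration as cheap as an iteration for the lasso. We show that the number of iterations cannot be made as small. Fix any concave, nondecreasing, nonlinear penalty with a Lipschitz derivative, and consider penalized least squares with response $y$ and a design $A$ with $\|A\|^2\le L$. For large $L$ and small $\varepsilon$, finding a point with a subgradient of norm at most $\varepsilon\|y\|$ takes $\Theta(\sqrt L/\varepsilon^2)$ matrix--vector products in the worst case, with constants depending on the penalty. The lower bound holds for every randomized algorithm that accesses $A$ only through such products, in dimension polynomial in $L/\varepsilon$. For fixed $L$, the hard designs have bounded condition number, so the lasso on the same data needs only $O(\log(1/\varepsilon))$ products. For the SCAD, MCP, log-sum, Geman and Laplace penalties, the lower bound applies as soon as the smallest eigenvalue of $A^\top A$ may be below the concavity of the penalty, and this threshold is sharp. The lower bound extends to non-overlapping group penalties, spectral penalties and bound-constrained quadratic programs.
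\end{abstract}

\noindent\textbf{Keywords:} Nonconvex regularization, Least squares, Proximal algorithm, Oracle complexity, Planted sparse vector

\section{Introduction}

The basic model of learning with a nonconvex regularizer is
\begin{equation}\label{eq:pro}
\min_x\; F(x)\equiv \frac12\|Ax-y\|^2+\sum_i\kappa(|x_i|),
\end{equation}
where $A$ is the design, $y$ is the response and $\kappa$ is concave. A linear $\kappa$ gives the lasso. Five standard choices reduce its bias: the Geman penalty \citep{geman}, the log-sum penalty \citep{candes}, MCP \citep{zhang}, the Laplace penalty \citep{trzasko} and SCAD \citep{fan}.

\citet{yao} observed that such a regularizer is a multiple of the $\ell_1$-norm plus a smooth concave function. After the concave part is moved to the loss, the proximal step is that of the lasso. The same holds for group and spectral regularizers. In their group-sparse experiments, the nonconvex model is fitted about as quickly as the convex one. Their convergence rate, however, corresponds to $O(1/\varepsilon^2)$ iterations for accuracy $\varepsilon$, as for an arbitrary smooth nonconvex function.

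Problem \eqref{eq:pro} is far from arbitrary. The unknown part is a convex quadratic, and the nonconvex part is a known function of one variable. An algorithm could try to exploit this through Krylov subspaces, quasi-Newton updates, working sets or exact nonconvex proximal steps. Can any of these make \eqref{eq:pro} as cheap as the lasso, or at least cheaper than general nonconvex optimization?

The standard lower bounds do not decide this. They hide information in the flat regions of a specially built function, and then rotate it at random. A quadratic has no such regions, and a separable regularizer cannot be rotated. Without the rotation, the usual tridiagonal matrix can be read off with three products.

In this paper, we show that the answer is no for every nonlinear penalty in the family of \citet{yao}. In the matrix--vector model, the worst-case complexity is $\Theta(\sqrt L/\varepsilon^2)$ for large $L$ and small $\varepsilon$. Redistribution with accelerated proximal point iterations attains this rate, and so is optimal up to a constant depending on the penalty. The lower bound persists on well-conditioned designs (Table~\ref{tab:rates}). There, replacing the lasso by a concave penalty raises the cost from $\log(1/\varepsilon)$ to $1/\varepsilon^2$.

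\begin{table}[ht]
\centering
\caption{Worst-case number of products for relative accuracy $\varepsilon$ when $\mu I\preceq A^\top A\preceq LI$. Here $\mu>0$ and a sufficiently large $L$ are fixed, and $\rho$ is the maximal concavity of the penalty.}
\label{tab:rates}
\begin{tabular}{c|c|c|c}\hline
 & $\mu>\rho$ & $\mu=\rho$ & $\mu<\rho$\\\hline
lasso & $O(\log(1/\varepsilon))$ & $O(\log(1/\varepsilon))$ & $O(\log(1/\varepsilon))$\\
five standard penalties & $O(\log(1/\varepsilon))$ & $O(1/\varepsilon)$ & $\Theta(1/\varepsilon^2)$ (this paper)\\\hline
\end{tabular}
\end{table}

The proof rests on an asymmetry. At the point where $\kappa$ starts to bend, a Gaussian direction sends only half of the coordinates to the concave side. A direction whose mass lies in a few positive entries feels the whole concavity. We plant one such direction in each of many random subspaces, and let the design link these subspaces in a chain. Every approximate critical point then correlates with planted vectors far along the chain. On the other hand, an algorithm uncovers only one new planted vector per product.

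Section~\ref{sec:related} reviews related works and gives the upper bound. Section~\ref{sec:main} presents the lower bound and the construction, and Section~\ref{sec:use} derives consequences. Proofs are collected in Appendix~\ref{sec:proofs}.

\subsection*{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a linear map. The all-ones vector is $\one$, and $P_U$ is the orthogonal projection onto $U$. For a sequence, $\Delta a_t=a_{t+1}-2a_t+a_{t-1}$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and $\mu$, and may change from line to line.

\section{Related Works}\label{sec:related}

\subsection{Redistribution and Proximal Algorithms}

We use the following assumption throughout.
\begin{itemize}
\item[A1.] $\kappa:[0,\infty)\to\R$ is concave and nondecreasing, $\kappa(0)=0$, and $\kappa'$ is $\rho$-Lipschitz, where $\rho>0$.
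\end{itemize}
Let $\kappa_0=\kappa'(0)$. As in \citet{yao}, the regularizer is $\bar g(x)+\kappa_0\|x\|_1$, where $\bar g$ is concave and has a $\rho$-Lipschitz gradient. Thus
\[
\partial F(x)=A^\top(Ax-y)+\nabla\bar g(x)+\kappa_0\,\partial\|x\|_1 .
\]
We call $x$ \emph{$\varepsilon$-critical} if $\dist(0,\partial F(x))\le\varepsilon\|y\|$. Since $F\ge0$ and $F(0)=\|y\|^2/2$, this measures the residual against the square root of a bound on the initial gap.

Accelerated proximal point methods are known to benefit from $\rho\ll L$ \citep{paquette,kong}. In our setting they give the following bound. We include a short proof, but claim no novelty for it.

\begin{proposition}\label{prop:upper}
Assume A1, $\|A\|^2\le L$ and $\varepsilon^2\le\rho\le L$. An $\varepsilon$-critical point can be found with $O(\sqrt{L\rho}/\varepsilon^2)$ products with $A$ and $A^\top$. The only proximal step needed is soft-thresholding.
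\end{proposition}

\subsection{Convergence and Hardness for Concave Regularizers}

Fast convergence is known when the restricted curvature of the loss dominates the concavity of the penalty \citep{loh}. Coordinate descent for MCP and SCAD is also known to converge linearly \citep{jiao}, with constants depending on the instance.

On the negative side, global minimization of \eqref{eq:pro} is strongly NP-hard \citep{chen}. Computing a KKT point of a quadratic program to exponentially small error is CLS-complete \citep{fearnley}. These results do not determine the cost of a critical point at polynomial accuracy.

\subsection{Oracle Lower Bounds}

\citet{carmon1} proved the $\Omega(\varepsilon^{-2})$ bound for general smooth functions, using a hiding technique of \citet{woodworth}. \citet{carmon2} used a quadratic chain with a separable nonconvex potential, and \citet{zhou} obtained bounds that track the weak convexity parameter. Our Lemma~\ref{lem:front} is a version of this chain for the potential supplied by $\kappa$. A recent preprint \citep{barrier} proves $\Omega(\varepsilon^{-2})$ for deterministic first-order methods on general composite problems, even with higher-order smoothness.

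For convex quadratics and eigenvalue problems, randomized matrix--vector lower bounds were obtained by \citet{simchowitz} and \citet{braverman}. \citet{kornowski} dealt with the lack of rotation invariance in matrix games. None of these works treats a convex quadratic loss with a prescribed separable nonconvex regularizer.

\subsection{Planted Sparse Vectors}

Finding a sparse vector in an otherwise random subspace is a standard average-case problem \citep{barak,hopkins}. We use it as a hiding device, and prove the query bound that we need without any hardness assumption. The proof uses the Gaussian conditioning technique of \citet{bolthausen} and \citet{bayati}, and the observation process of stochastic localization \citep{alaoui}. \citet{celentano} proved related estimation bounds for a fixed number of first-order iterations as the dimension grows. Here, the queries are arbitrary and their number is a power of the dimension.

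\section{Hiding Nonconvexity in the Design}\label{sec:main}

We now exclude the lasso.
\begin{itemize}
\item[A2.] $\kappa$ is not linear.
\end{itemize}
Let $x_\circ=\max\{z\ge0:\kappa'(z)=\kappa_0\}$ be the point where $\kappa$ starts to bend. Define
\[
D(z)=\kappa_0-\kappa'(x_\circ+z),\qquad
\rho_0=\sup_{z>0}\frac{2}{z^2}\int_0^zD,\qquad
\rho_1=\sup_{z>0}\frac{D(z)}{z}.
\]
Both $\rho_0$ and $\rho_1$ lie in $(0,\rho]$.

An \emph{algorithm} is given $\kappa$ and $y$. It adaptively chooses vectors $z$ and receives $Az$ or $A^\top z$ exactly. It may use randomness and unlimited computation, and its queries and output may be any measurable functions of what it has seen.

\begin{theorem}\label{thm:main}
Assume A1 and A2, and let $0<\mu<\rho_0$. There are $c,C>0$, depending only on $\kappa$ and $\mu$, with the following property. For all $L\ge C$ and $0<\varepsilon\le c$, there are $n\le(\sqrt L/\varepsilon^2)^{41}$ and a distribution on pairs $(A,y)\in\R^{n\times n}\times\R^n$ with
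\[
\mu I\preceq A^\top A\preceq LI
\]
such that, for every algorithm using at most $c\sqrt L/\varepsilon^2$ products, the output lies within distance $\varepsilon\|y\|$ of an $\varepsilon$-critical point with probability at most $1/10$.
\end{theorem}

\begin{remark}
The family $\kappa_\lambda(z)=\lambda^2\kappa(z/\lambda)$ has the same $\rho$ and $\rho_0$ for every $\lambda>0$. Rescaling $x$ and $y$ shows that the constants in Theorem~\ref{thm:main} do not depend on the regularization level $\lambda$.
\end{remark}

\subsection{A Chain Without Early Critical Points}

Let $\tilde\kappa(z)=\kappa(|x_\circ+z|)-\kappa_0(x_\circ+z)$ be the penalty, centered at $x_\circ$ and with its tangent removed. The next lemma fixes a curvature $\bar\mu$ that stabilizes Gaussian directions (part (ii)) but not positive ones (part (iii)).

\begin{lemma}\label{lem:scalar}
We have $\rho_1<2\rho_0$. Fix $\bar\mu$ with $\max(\mu,\rho_1/2)<\bar\mu<\rho_0$. For a sufficiently large constant $\alpha>\sqrt\rho$, the map $S=(\alpha^2\,\mathrm{id}+\partial\tilde\kappa)^{-1}$ is nondecreasing and Lipschitz, $S(0)=0$, and the following hold.
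\begin{enumerate}
\item[(i)] $\psi(h)\equiv h-\alpha^2S(h)$ lies in $[-2\kappa_0,0]$, and equals $-D(S(h))$ when $S(h)>0$.
\item[(ii)] There is $\bar\lambda<1/(\alpha^2-\bar\mu)$ such that $1/(2\alpha^2)\le\E S'(Z)\le\bar\lambda$ for every centered nondegenerate Gaussian $Z$.
\item[(iii)] Let $W(z)=\bar\mu z^2/2-\int_0^zD$. There are $z_*,\theta>0$ such that $W'(z_*)=-\theta$ and $W(z)-W(z_*)\ge\theta(z_*-z)$ for all $z\ge0$.
\end{enumerate}
\end{lemma}

Consider a chain with $T$ sites and stiffness $K$. Its first $\ell=\lceil\sqrt K\rceil$ sites are pushed upwards by a force $b\in\R^T$, with $b_t=b_0$ for $t\le\ell$ and $b_t=0$ otherwise. In any approximate equilibrium, the displacement reaches the far half of the chain.

\begin{lemma}\label{lem:front}
There are constants $b_0,\eta,c>0$ with the following property. Let $K\ge1/\eta$ and $T\ge\sqrt K/\eta$. Suppose that $a_0=a_{T+1}=0$ and that, for $1\le t\le T$,
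\begin{equation}\label{eq:chain}
K\Delta a_t=h_t-(\alpha^2-\bar\mu)a_t-b_t,\qquad |a_t-S(h_t)|\le\eta|h_t|+\epsilon_t,
\end{equation}
where $\epsilon_t\ge0$ and $\sum_t\epsilon_t^2\le\eta^2\sqrt K$. Then $\sum_{t>T/2}a_t^2\ge c\sqrt K$.
\end{lemma}

\subsection{The Hard Instance}

Put $N=T^{40}$, $m=T^{30}$ and $n=TN$. From now on, $x_t\in\R^N$ denotes the $t$th block of $x\in\R^n$. For a small constant $\delta>0$, let $\nu=\delta^{1/4}$ and
\begin{equation}\label{eq:law}
\mathsf s=\sqrt{1-\nu^2}\,\frac{\mathsf b-\delta}{\sqrt{\delta(1-\delta)}}+\nu\xi,
\end{equation}
where $\mathsf b\sim\mathrm{Bernoulli}(\delta)$ and $\xi\sim\mathcal N(0,1)$ are independent. This variable has mean zero and variance one. Almost all of its variance comes from rare positive values.

Independently for $t=1,\dots,T$, draw $s_t\in\R^N$ with i.i.d.\ entries \eqref{eq:law} and a standard Gaussian matrix $M_t\in\R^{N\times m}$. Let $G_t=[s_t,M_t]$, and let $G$ be block diagonal with blocks $G_t$. Let $\omega$ be the first basis vector of $\R^{m+1}$, so that $G_t\omega=s_t$.

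Define the tridiagonal matrix $J\in\R^{T\times T}$ by $(Ja)_t=\bar\mu a_t-K\Delta a_t$, with $a_0=a_{T+1}=0$. Factor it as $J=B^\top B$ with $B$ lower bidiagonal, and put $p=\sqrt\delta\,B^{-\top}b$. Since $B^\top$ is upper triangular, $p_t=0$ for $t>\ell$. The instance is
\begin{equation}\label{eq:instance}
A=\alpha I+\frac1N\,G\big((B-\alpha I)\otimes I_{m+1}\big)G^\top,\qquad
y=\Big(\alpha x_\circ+\frac{\kappa_0}{\alpha}\Big)\one+G(p\otimes\omega).
\end{equation}
The design treats all columns of $G_t$ alike. Only the regularizer, and the first $\ell$ blocks of $y$, single out the planted columns.

We measure progress by the overlap
\[
\mathcal O(x)=\Big(\sum_{t>T/2}\ip{s_t}{x_t-x_\circ\one}^2\Big)^{1/2}.
\]
The next two propositions show that it is large at critical points and small at the output of any fast algorithm.

\begin{proposition}\label{prop:landscape}
There are constants $\delta,c_1,c_2,C>0$ such that, for $K\ge C$ and $T\ge C\sqrt K$, the following hold on an event $\mathcal E$ of probability at least $1/2$.
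\begin{enumerate}
\item[(i)] $\mu I\preceq A^\top A\preceq6KI$, $\|y\|\le C\sqrt{TN}$, and $\|s_t\|\le2\sqrt N$ for all $t$.
\item[(ii)] If $\dist(0,\partial F(x))\le c_1K^{1/4}\sqrt N$, then $\|x-x_\circ\one\|\le CT^2\sqrt N$ and $\mathcal O(x)\ge c_2K^{1/4}N$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:hide}
Let $\ell\le T/4$. If an algorithm uses at most $T/4$ products on \eqref{eq:instance}, then with probability at least $1-C/T$ its output $\hat x$ satisfies $\mathcal O(\hat x)\le T^{11}\|\hat x-x_\circ\one\|$.
\end{proposition}

\section{Example Use Cases}\label{sec:use}

\subsection{A Sharp Threshold for the Standard Penalties}

For the five standard penalties, take $\rho$ to be the smallest Lipschitz constant of $\kappa'$. Each is most concave immediately after $x_\circ$, where $x_\circ=0$ except for SCAD. Letting $z\to0$ in the definition of $\rho_0$ gives $\rho_0=\rho$.

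\begin{corollary}\label{cor:threshold}
For each of the five standard penalties, each fixed $\mu>0$ and each sufficiently large fixed $L$, the bounds in Table~\ref{tab:rates} hold as $\varepsilon\to0$.
\end{corollary}

Thus, for $\mu<\rho$, no algorithm in our model converges linearly with constants that depend only on $\kappa$, $\mu$ and $L$. Polylogarithmic dependence on the dimension does not help either.

\subsection{Methods That Call a Convex Solver}

The concave-convex procedure, reweighted $\ell_1$ minimization and ADMM solve a sequence of problems
\[
x_h=\arg\min_x\tfrac12\|Ax-y\|^2+h(x)
\]
with $h$ closed, proper and convex. Say that a solver has accuracy $\vartheta$ if, given $h$ and a starting point $x^0$, it returns $x$ with $\|x-x_h\|\le\vartheta\|x^0-x_h\|$. Many calls are needed, however the convex regularizers are chosen.

\begin{corollary}\label{cor:solver}
In Theorem~\ref{thm:main}, take $L=C$ and let $0<\vartheta\le1/2$. There is a solver of accuracy $\vartheta$ for which the conclusion holds for every algorithm that makes at most $c'/(\varepsilon^2\log(1/\vartheta))$ solver calls and products. Here $c'>0$ depends only on $\kappa$ and $\mu$.
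\end{corollary}

\subsection{Group and Low-Rank Regularizers}

\citet{yao} also consider the regularizers $\sum_j\kappa(\|x_{\mathcal G_j}\|)$ and $\sum_i\kappa(\sigma_i(X))$, where the $\sigma_i(X)$ are singular values. For matrix variables, the design is a linear operator, and we use the Frobenius norm.

\begin{corollary}\label{cor:lift}
Let $\kappa$ and $\mu$ be as in Theorem~\ref{thm:main}. Consider the group regularizer with non-overlapping groups of any fixed size, or the spectral regularizer. For $L\ge C$ and $\varepsilon\le c$, finding an $\varepsilon$-critical point with probability above $1/10$ requires $c\sqrt L/\varepsilon^2$ products in the worst case, even if $\mu I\preceq A^\top A\preceq LI$.
\end{corollary}

\subsection{Bound-Constrained Quadratic Programs}

Consider minimizing $q(u)=\frac12u^\top Hu+\ip du$ over a product of closed intervals $\mathcal B\ni0$. The KKT residual of $u\in\mathcal B$ is the distance from $-\nabla q(u)$ to the normal cone of $\mathcal B$ at $u$. Suppose that $\mathcal B$, $d$ and a bound $\Gamma\ge q(0)-\inf_{\mathcal B}q$ are given. If $\|H\|=O(1)$, projected gradient descent reaches residual $\varepsilon\sqrt\Gamma$ with $O(1/\varepsilon^2)$ products with $H$. This is optimal.

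\begin{corollary}\label{cor:qp}
There are absolute constants $c,C>0$ such that, for $\varepsilon\le c$, reaching KKT residual $\varepsilon\sqrt\Gamma$ with probability above $1/10$ requires $c/\varepsilon^2$ products with $H$ in the worst case. This holds with $\|H\|\le C$ and in dimension polynomial in $1/\varepsilon$.
\end{corollary}

\section{Conclusion}

We determined the matrix--vector complexity of least squares with a concave penalty, up to constants depending on the penalty, for large $L$ and small $\varepsilon$. Redistribution treats the concave part as a generic smooth function, and in the worst case nothing is lost by doing so.

The result has three limitations. It counts products, so it does not bound the running time of an algorithm that reads the entries of $A$. It concerns worst-case designs. Finally, the exponent $41$ in the dimension is not optimized, and the complexity when the dimension is close to $1/\varepsilon^2$ remains open.

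\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proposition~\ref{prop:upper}}

\begin{proof}
Let $\Psi$ be the sum of a convex $L'$-smooth function and a closed convex function, with minimizer $x^*$. We use two known bounds for $k$ steps started at $x^0$.
\begin{itemize}
\item FISTA returns $x$ with $\Psi(x)-\Psi(x^*)\le2L'\|x^0-x^*\|^2/(k+1)^2$ \citep{beck}.
\item FISTA-G returns $x$ with $\dist(0,\partial\Psi(x))^2=O\big(L'(\Psi(x^0)-\Psi(x^*))/k^2\big)$ \citep{lee}.
\end{itemize}
Start from $x^0=0$ and let $F_j=F+\rho\|\cdot-x^j\|^2$. After redistribution, its smooth part is $\rho$-strongly convex and $(L+2\rho)$-smooth. Let $x^{j*}$ be its minimizer, and put
\[
\Gamma_j=F(x^j)-F_j(x^{j*})\ge\tfrac\rho2\|x^j-x^{j*}\|^2 .
\]
In $O(\sqrt{L/\rho})$ steps, FISTA finds $x^{j+1}$ with $F_j(x^{j+1})-F_j(x^{j*})\le\Gamma_j/2$. Hence $F(x^j)-F(x^{j+1})\ge\Gamma_j/2$.

After $R$ rounds, the round with the smallest decrease has $\Gamma_j\le\|y\|^2/R$. For this $j$, FISTA-G finds $x$ with $\dist(0,\partial F_j(x))\le\sqrt{\rho\Gamma_j}$ in $O(\sqrt{L/\rho})$ steps. Strong convexity gives $\rho\|x-x^j\|\le(1+\sqrt2)\sqrt{\rho\Gamma_j}$, and so $\dist(0,\partial F(x))\le6\sqrt{\rho\Gamma_j}$. Take $R=\lceil36\rho/\varepsilon^2\rceil$.
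\end{proof}

\subsection{Lemma~\ref{lem:scalar}}

\begin{proof}
The function $D$ is nondecreasing and $\rho$-Lipschitz, with $D(0)=0$. Hence $\int_0^{2z}D\ge zD(z)+D(z)^2/(2\rho)$. Dividing by $2z^2$ and taking the supremum gives $\rho_0\ge\rho_1/2+\rho_1^2/(4\rho)>\rho_1/2$.

The function $\tilde\kappa(z)+\rho z^2/2$ is convex, and $0\in\partial\tilde\kappa(0)$. So $S$ is nondecreasing and $1/(\alpha^2-\rho)$-Lipschitz, with $S(0)=0$. Part (i) holds because $\psi(h)\in\partial\tilde\kappa(S(h))$, all subgradients of $\tilde\kappa$ lie in $[-2\kappa_0,0]$, and $\tilde\kappa'=-D$ on $(0,\infty)$.

For $h<0$, part (i) gives $|S(h)|\le|h|/\alpha^2$. For $h>0$, it gives $S(h)>0$ and $h=\alpha^2S(h)-D(S(h))$. Thus $S(h)\le h/(\alpha^2-\rho_1)$, and $S'\ge1/\alpha^2$ almost everywhere on $(0,\infty)$. The lower bound in (ii) follows. Gaussian integration by parts gives
\[
\E S'(Z)=\frac{\E ZS(Z)}{\E Z^2}\le\bar\lambda\equiv\frac12\Big(\frac1{\alpha^2}+\frac1{\alpha^2-\rho_1}\Big).
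\]
Moreover,
\[
(\alpha^2-\bar\mu)\bar\lambda=1+\frac12\Big(\frac{\rho_1-\bar\mu}{\alpha^2-\rho_1}-\frac{\bar\mu}{\alpha^2}\Big).
\]
This is less than $1$ for large $\alpha$, since $\rho_1-\bar\mu<\bar\mu$.

Since $\bar\mu<\rho_0$, the function $W$ takes a negative value. So does $W(z)+\theta z$ for some $\theta>0$. The latter function is coercive on $[0,\infty)$ and vanishes at $0$. Any of its minimizers $z_*$ satisfies (iii).
\end{proof}

\subsection{Lemma~\ref{lem:front}}

\begin{proof}
Put $d_t=S(h_t)-a_t$. By Lemma~\ref{lem:scalar}(i), $|h_t|\le\alpha^2(|a_t|+|d_t|)+2\kappa_0$. For small $\eta$, \eqref{eq:chain} therefore gives
\begin{equation}\label{eq:chain2}
K\Delta a_t=\bar\mu a_t+\psi(h_t)-b_t+\alpha^2d_t,\qquad |d_t|\le C\eta(1+|a_t|)+2\epsilon_t .
\end{equation}
In Steps 1 and 2, the constants do not depend on $b_0$.

\emph{Step 1: bounds on $a$.} Let $u_t=(-a_t-C'\eta)_+$ with $C'$ large. Where $u_t>0$, \eqref{eq:chain2} gives $K\Delta a_t\le-\bar\mu u_t/2+C\epsilon_t$. Multiplying by $u_t$ and summing by parts,
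\[
K\sum_t(u_{t+1}-u_t)^2+\frac{\bar\mu}2\|u\|^2\le C\|\epsilon\|\|u\| .
\]
Hence $\|u\|\le C\|\epsilon\|$, and
\[
\max_tu_t^2\le2\|u\|\Big(\sum_t(u_{t+1}-u_t)^2\Big)^{1/2}\le\frac{C\|\epsilon\|^2}{\sqrt K}\le C\eta^2 .
\]
The same argument applies to $(a_t-C'(1+b_0))_+$. Thus $-C\eta\le a_t\le C(1+b_0)$ for all $t$.

\emph{Step 2: the level $z_*$ is reached.} Suppose that $a_t<z_*$ for all $t$. Then $K\Delta a_t\le C+C\epsilon_t-b_0$ for $t\le\ell$. With $j=\lfloor\ell/2\rfloor$, the Cauchy--Schwarz inequality gives
\[
-2z_*-C\eta\le a_0-2a_j+a_{2j}=\sum_{t=1}^{2j-1}\min(t,2j-t)\,\Delta a_t\le C-\frac{j^2}{K}b_0 .
\]
As $j^2/K\ge1/16$, this fails for a large constant $b_0$, which we now fix. Let $t_0$ be the last index with $a_{t_0}\ge z_*$.

\emph{Step 3: bounds on the slope.} Let $q_t=\sqrt K(a_{t+1}-a_t)$. By Step 1, $|K\Delta a_t|\le C+C\epsilon_t$. Hence
\begin{equation}\label{eq:equi}
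|q_t-q_{t'}|\le C(z+\sqrt z),\qquad z=|t-t'|/\sqrt K .
\end{equation}
Since $a$ is bounded, so is the average of $q$ over any $\ell$ consecutive indices. Thus $|q_t|\le C$ for $0\le t\le T$.

\emph{Step 4: $t_0>T/2$ if $\eta$ is small enough.} Otherwise there are counterexamples with $\eta\to0$. Along them, $K\to\infty$ and $(T-t_0)/\sqrt K\to\infty$. Interpolate $a_t$ and $q_t$ linearly in the variable $z=(t-t_0)/\sqrt K$. By Step 3 and the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a function $a\in C^1[0,\infty)$ and its derivative. We have $a(0)=z_*$ and $0\le a\le z_*$.

Take a compact interval on which $a>0$. On the corresponding indices, $d_t\to0$ in mean square. So $S(h_t)>0$ for all but a vanishing fraction of them. As $\psi$ is bounded, $\psi(h_t)+D(a_t)\to0$ in mean. Summing \eqref{eq:chain2} over subintervals and using $0\le b_t\le b_0$, we find that $a'$ is Lipschitz on the interval and that $a''\le W'(a)$ almost everywhere.

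Since $a'(0)\le0$ and $W'(z_*)<0$, we have $a'<0$ just after $0$. As long as $a'<0$ and $a>0$,
\[
\big(\tfrac12a'^2-W(a)\big)'=a'\,\big(a''-W'(a)\big)\ge0 .
\]
Hence $\frac12a'^2\ge W(a)-W(z_*)\ge\theta(z_*-a)$. So $a'$ cannot return to zero, and $a$ reaches $0$ in finite time with $a'\le-\sqrt{2\theta z_*}$. This contradicts $a\ge0$ on $[0,\infty)$.

Finally, $a_{t_0}\ge z_*$, $a_{T+1}=0$ and $|a_{t+1}-a_t|\le C/\sqrt K$. So at least $c\sqrt K$ indices in $[t_0,T]$ have $a_t\ge z_*/2$.
\end{proof}

\subsection{Proposition~\ref{prop:landscape}}

Let $\mathbf g\in\R^{m+1}$ be distributed as a row of $G_t$, and define $\Phi(v)=\E[\mathbf g\,S(\ip{\mathbf g}v)]$. Write $v=(v^\parallel,v^\perp)$, where $v^\parallel=\ip\omega v$. We first describe $\Phi$.

\begin{lemma}\label{lem:phi}
Let $\eta$ be as in Lemma~\ref{lem:front}. If $\delta$ is a small enough constant, then for all $v$:
\begin{enumerate}
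\item[(i)] $\Phi^\perp(v)=\lambda(v)v^\perp$, where $\lambda(v)\ge c$ and $(\alpha^2-\bar\mu)\lambda(v)\le1-c$;
\item[(ii)] $|\Phi^\parallel(v)-\sqrt\delta\,S(v^\parallel/\sqrt\delta)|\le\eta|v^\parallel|+C\|v^\perp\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $v\ne0$. Gaussian integration by parts gives $\Phi^\perp(v)=\lambda(v)v^\perp$ with $\lambda(v)=\E S'(\ip{\mathbf g}v)$. Given $\mathsf b=0$, the variable $\ip{\mathbf g}v$ is Gaussian, and its mean is at most $\sqrt\delta/\nu=\nu$ standard deviations from zero. So the law of $\ip{\mathbf g}v$ is within total variation distance $\nu+\delta$ of a centered Gaussian. As $S'$ is bounded, (i) follows from Lemma~\ref{lem:scalar}(ii).

Let $\mathsf s_0=\mathsf b/\sqrt\delta$. Then $\E\mathsf s_0^2=1$, and $\E(\mathsf s-\mathsf s_0)^2\to0$ as $\delta\to0$. Also, $\E[\mathsf s_0S(v^\parallel\mathsf s_0)]=\sqrt\delta\,S(v^\parallel/\sqrt\delta)$. By the Cauchy--Schwarz inequality, the left side of (ii) is at most
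\[
\frac{2\,(\E(\mathsf s-\mathsf s_0)^2)^{1/2}\,|v^\parallel|+\|v^\perp\|}{\alpha^2-\rho}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:landscape}]
Fix $\delta$ as in Lemma~\ref{lem:phi}. Note that $K\le T^2$, and that $T$ may be assumed to exceed any constant.

\emph{Step 1: the event $\mathcal E$.} Let $\varsigma=T^{-9/2}$. Let $\mathcal E$ be the event that, for every $t$, each of
\[
\Big\|\frac{G_t^\top G_t}N-I\Big\|,\qquad
\Big\|\frac{G_t^\top\one}N\Big\|,\qquad
\sup_{\|v\|\le N}\Big\|\frac{G_t^\top\psi(G_tv)}N-\E[\mathbf g\,\psi(\ip{\mathbf g}v)]\Big\|
\]
is at most $\varsigma$. Scalar functions act on vectors coordinatewise.

The rows of $G_t$ are independent, centered, isotropic and $C$-subgaussian, and $\psi$ is bounded. So, for a fixed unit test vector and a fixed $v$, each empirical average above deviates by more than $\varsigma/4$ with probability at most $2e^{-cN\varsigma^2}$. Take a $1/4$-net of test vectors and a $1/N$-net of vectors $v$. The second net suffices because the last expression is $C$-Lipschitz in $v$ once the first bound holds. A union bound gives
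\[
\Pr(\mathcal E^c)\le CT\exp(Cm\log N-cN\varsigma^2)=CT\exp(CT^{30}\log T-cT^{31})\le\tfrac12 .
\]
We work on $\mathcal E$. Since $S(h)=(h-\psi(h))/\alpha^2$,
\begin{equation}\label{eq:ulln}
\big\|G_t^\top S(G_tv)/N-\Phi(v)\big\|\le C\varsigma(1+\|v\|)\qquad\text{for }\|v\|\le N .
\end{equation}

\emph{Step 2: part (i).} We omit the factors $\otimes I_{m+1}$. Let $Q=G/\sqrt N$ and $R=B-\alpha I$. Then $A=\alpha I+QRQ^\top$, $\|R\|\le CT$ and $\|Q^\top Q-I\|\le\varsigma$. Expanding,
\begin{equation}\label{eq:gram}
A^\top A=\alpha^2I+Q(J-\alpha^2I+E)Q^\top,\qquad E=R^\top(Q^\top Q-I)R,
\end{equation}
with $\|E\|\le CT^2\varsigma$. We have $\bar\mu I\preceq J\preceq(\bar\mu+4K)I$ and $\mu<\bar\mu<\alpha^2\le K$. This gives the spectral bounds. Also, $\|p\|^2=\delta\,b^\top J^{-1}b\le C\ell\le CT$. The bounds on $y$ and $s_t$ follow.

\emph{Step 3: reduction to a chain of vectors.} Let $x$ be as in (ii), with $c_1\le1$, and put $\tilde x=x-x_\circ\one$. Subgradients of the regularizer have entries in $[-\kappa_0,\kappa_0]$. So
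\[
\mu\|x\|\le\|A^\top y\|+\kappa_0\sqrt n+K^{1/4}\sqrt N,
\]
which gives $\|\tilde x\|\le CT^2\sqrt N$. Define
\begin{equation}\label{eq:wv}
w=G^\top\tilde x/N,\qquad v=(\alpha^2I-J)w+\sqrt\delta\,b\otimes\omega .
\end{equation}
Then $\|v\|\le CT^4\le N$. Using \eqref{eq:gram}, $B^\top p=\sqrt\delta\,b$ and $\|Q^\top\one\|\le\varsigma\sqrt{TN}$, we obtain
\[
\big\|A^\top(Ax-y)-(\alpha^2\tilde x-Gv-\kappa_0\one)\big\|\le CT^4\varsigma\sqrt N=CT^{-1/2}\sqrt N .
\]
Coordinatewise, the subdifferential of the regularizer at $x$ is $\kappa_0\one+\partial\tilde\kappa(\tilde x)$. Hence, for large $T$, there is $\varrho$ with $\|\varrho\|\le2c_1K^{1/4}\sqrt N$ and $Gv+\varrho\in\alpha^2\tilde x+\partial\tilde\kappa(\tilde x)$. This means that $\tilde x=S(Gv+\varrho)$. Applying $G^\top/N$ and using \eqref{eq:ulln},
\begin{equation}\label{eq:fixed}
w_t=\Phi(v_t)+\mathsf e_t,\qquad\|\mathsf e\|\le Cc_1K^{1/4}.
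\end{equation}
The constant here does not depend on $c_1$, provided that $T$ is large in terms of $c_1$.

\emph{Step 4: the Gaussian directions are small.} Put $\varpi=\alpha^2-\bar\mu$ and $\lambda_t=\lambda(v_t)$. From \eqref{eq:wv} and $J\succeq\bar\mu I$, we have $\ip{v^\perp}{w^\perp}\le\varpi\|w^\perp\|^2$. Substituting $w_t^\perp=\lambda_tv_t^\perp+\mathsf e_t^\perp$ gives
\[
\sum_t\lambda_t(1-\varpi\lambda_t)\|v_t^\perp\|^2\le C\|v^\perp\|\|\mathsf e\|+C\|\mathsf e\|^2 .
\]
By Lemma~\ref{lem:phi}(i), $\|v^\perp\|\le C\|\mathsf e\|$.

\emph{Step 5: the planted directions.} Let $a_t=w_t^\parallel/\sqrt\delta$ and $h_t=v_t^\parallel/\sqrt\delta$. The equation in \eqref{eq:chain} is the $\omega$-component of \eqref{eq:wv}. By \eqref{eq:fixed} and Lemma~\ref{lem:phi}(ii), the inequality in \eqref{eq:chain} holds with
\[
\epsilon_t=(C\|v_t^\perp\|+\|\mathsf e_t\|)/\sqrt\delta .
\]
For small $c_1$, Step 4 gives $\|\epsilon\|\le\eta K^{1/4}$. Lemma~\ref{lem:front} then yields
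\[
\mathcal O(x)^2=\delta N^2\sum_{t>T/2}a_t^2\ge c\,\delta N^2\sqrt K .\qedhere
\]
\end{proof}

\subsection{Proposition~\ref{prop:hide}}

We need two lemmas. The first says that a few adaptive linear measurements cannot find a direction in which a product vector is large.

\begin{lemma}\label{lem:adaptive}
Let $Z=X+\nu'\xi\in\R^N$. Suppose that $X$ has independent centered coordinates, each confined to an interval of length $2\Lambda$, and that $\xi$ is an independent standard Gaussian vector. Let $u_1,\dots,u_k$ be orthonormal and $o_i=\ip{u_i}Z$, where $u_i$ is a function of $o_1,\dots,o_{i-1}$. With $V=\nu'^2+\Lambda^2$,
\[
\E\sum_io_i^2\le2Vk\log(2V/\nu'^2).
\]
\end{lemma}

\begin{proof}
A value $o\in\R^k$ determines the matrix $U=[u_1,\dots,u_k]$. Conditioning on $X$ shows that the density of the outcomes at $o$ is
\[
(2\pi\nu'^2)^{-k/2}\,\E_X\exp\big(-\|o-U^\top X\|^2/(2\nu'^2)\big).
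\]
For any vector $z$, the exponent is at most $-\ip z{o-U^\top X}+\nu'^2\|z\|^2/2$. Take $z=o/V$ and apply Hoeffding's lemma. The density is then at most $(2\pi\nu'^2)^{-k/2}e^{-\|o\|^2/(2V)}$. So $\E e^{\|o\|^2/(4V)}\le(2V/\nu'^2)^{k/2}$, and Jensen's inequality finishes the proof.
\end{proof}

The second lemma says that a weak noisy observation of $\mathsf s$ behaves, to first order, like one of a Gaussian.

\begin{lemma}\label{lem:posterior}
Let $0<\tau\le1$ and $Y=\tau\mathsf s+\sqrt\tau\,\xi'$, with $\xi'$ an independent standard Gaussian. Let $\hat{\mathsf s}=\E[\mathsf s\mid Y]$. Given $Y$, the variable $\mathsf s-\hat{\mathsf s}$ is the sum of a centered variable bounded by $C$ and an independent centered Gaussian with variance in $[\nu^2/2,\nu^2]$. Moreover, $\E(\hat{\mathsf s}-Y)^2\le C\tau^2$ and $\E\hat{\mathsf s}^2\le C\tau$.
\end{lemma}

\begin{proof}
Write \eqref{eq:law} as $\mathsf s=\chi+\nu\xi$, with $\chi$ bounded. Given $(\chi,Y)$, the variable $\mathsf s$ is Gaussian with mean $(\chi+\nu^2Y)/(1+\tau\nu^2)$ and variance $\nu^2/(1+\tau\nu^2)$. This proves the first claim.

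The posterior is the prior tilted by $e^{Y\mathsf s-\tau\mathsf s^2/2}$. So the first two derivatives of $\hat{\mathsf s}$ in $Y$ are the posterior variance and third central moment. The latter is bounded, by the first claim. At $Y=0$, the posterior mean is $O(\tau)$ and the variance is $1+O(\tau)$. Hence $|\hat{\mathsf s}-Y|\le C(\tau+\tau|Y|+Y^2)$. Finally, $\E Y^2\le C\tau$ and $\E Y^4\le C\tau^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
Fix the internal randomness of the algorithm, and let $s=(s_1,\dots,s_T)\in\R^n$.

\emph{Step 1: a more informative oracle.} A block is \emph{open} once $G_t$ has been revealed, and \emph{closed} before that. Initially, blocks $1,\dots,\ell$ are open. This determines $y$.

We maintain a subspace $\mathcal V\subset\R^{m+1}$ and, for each closed block, a subspace $U_t\subset\R^N$. All are initially zero. For each closed $t$, we keep the following invariant: $G_t^\top$ is known on $U_t$ and maps it into $\mathcal V$, and $G_t$ is known on $\mathcal V$. The space $\mathcal V$ has a known basis $(\gamma_i,e_i)\in\R\times\R^m$, where the $e_i$ are orthonormal.

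These spaces grow by \emph{probes}. The $j$th probe takes a closed block $t$ and a unit vector $u\perp U_t$. It reveals $\ip u{s_t}$ and $M_t^\top u$. Let $\zeta_j$ be the component of $M_t^\top u$ orthogonal to $e_1,\dots,e_{j-1}$, and set
\begin{equation}\label{eq:gamma}
e_j=\frac{\zeta_j}{\|\zeta_j\|},\qquad
\gamma_j=\frac{\ip u{s_t}-\sum_{i<j}\gamma_i\ip u{M_te_i}}{\|\zeta_j\|}.
\end{equation}
Both are known, and
\[
G_t^\top u=\sum_{i<j}\ip u{M_te_i}\,(\gamma_i,e_i)+\|\zeta_j\|\,(\gamma_j,e_j).
\]
The probe adds $u$ to $U_t$ and $(\gamma_j,e_j)$ to $\mathcal V$. It then reveals $\gamma_js_{t'}+M_{t'}e_j$ for every closed $t'$. This restores the invariant.

When the algorithm makes its $k$th query $z$, we use at most one probe in each closed block to ensure $z_t\in U_t$. We then open block $\ell+k$. Block $t$ of $Az$ or $A^\top z$ equals $\alpha z_t$ plus $G_t$ applied to a known combination of the vectors $G_{t'}^\top z_{t'}$ with $|t'-t|\le1$. All these vectors are known. If $t$ is still closed, its neighbors were closed during the probes, so the combination lies in $\mathcal V$. Hence the revealed information determines the answer.

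At the end, we probe once more to ensure $\hat x_t-x_\circ\one\in U_t$ in every closed block. All blocks $t>T/2$ are still closed. Each block has received at most $T$ probes. Regard the probe vectors as vectors $u_j\in\R^n$, each supported on its block. They are orthonormal, and
\begin{equation}\label{eq:overlap}
\mathcal O(\hat x)^2\le\|\hat x-x_\circ\one\|^2\sum_j\ip{u_j}s^2 .
\end{equation}

\emph{Step 2: the law of the interaction.} Given $s$, everything revealed about a closed $M_t$ is a linear measurement chosen from the past. Let $P$ project onto the span of the current $e_i$. By induction, given $s$ and the past, the matrices $(I-P_{U_t})M_t(I-P)$ of the closed blocks are independent and standard Gaussian on their subspaces. This has two consequences.

First, given $s$ and the past, $\zeta_j$ is standard Gaussian in a space of dimension $m-j+1$. In particular, it is almost surely nonzero.

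Second, on an enlarged probability space there is a fresh standard Gaussian $\xi_j\in\R^n$ such that, at the end of probe $j$,
\[
(I-P_{U_t})M_te_j=(I-P_{U_t})\xi_{j,t}\qquad\text{for all closed }t.
\]
The $U_t$-component of $\gamma_js_t+M_te_j$ is already known. So this vector is determined by the past and by $\gamma_js_t+\xi_{j,t}$. A later probe vector $u$ in block $t$ is orthogonal to the present $U_t$, and so $\ip u{M_te_j}=\ip u{\xi_{j,t}}$.

We may therefore generate the interaction from $s$, an independent Brownian motion $\beta$ in $\R^n$, and independent auxiliary randomness. Put
\[
r_j=\sum_{i\le j}\gamma_i^2,\qquad\gamma_j\xi_j=\beta(r_j)-\beta(r_{j-1}),\qquad Y(r)=rs+\beta(r).
\]
By the strong Markov property, the $\xi_j$ have the required law. The auxiliary randomness supplies the $\zeta_j$, the remaining part of $M_t$ when block $t$ opens, and $\xi_j$ if $\gamma_j=0$. Equation \eqref{eq:gamma} becomes
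\begin{equation}\label{eq:innovation}
\gamma_j=I_j/\|\zeta_j\|,\qquad I_j=\ip{u_j}{s-\beta(r_{j-1})}.
\end{equation}

For $\gamma_i\neq0$, we have $\gamma_is+\xi_i=(Y(r_i)-Y(r_{i-1}))/\gamma_i$. Also, $\ip u{\xi_{i,t}}$ is determined by this vector and by $\ip u{s_t}$. Hence, if block $t$ is closed when probe $j$ is chosen, then $(s_t,\beta_t)$ has entered the past only through the path $Y_t$ on $[0,r_{j-1}]$ and the values $\ip{u_i}s$ of earlier probes in block $t$.

\emph{Step 3: the numbers $I_j$ are small.} Let $\tau=N^{-1/2}=T^{-20}$. Call probe $j$ \emph{early} if $r_{j-1}\le\tau$, and write $\sum'$ for a sum over early probes. Let $\hat s=\E[s\mid Y(\tau)]$.

Fix a block $t$. Condition on the auxiliary randomness, on $(s_{t'},\beta_{t'})$ for all $t'\ne t$, and on the path $Y_t$ over $[0,\tau]$. The endpoint of this path is a sufficient statistic for $s_t$. So by Lemma~\ref{lem:posterior}, $s_t-\hat s_t$ has the form required in Lemma~\ref{lem:adaptive}. By Step 2, the early probes in block $t$ form an adaptive sequence as in that lemma, which we may extend to length $T$. Summing over the blocks,
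\begin{equation}\label{eq:resid}
\E\sum\nolimits'\ip{u_j}{s-\hat s}^2\le CT^2 .
\end{equation}
For an early probe, write
\[
I_j=\ip{u_j}{s-\hat s}+\ip{u_j}{\hat s-Y(\tau)}+\tau\ip{u_j}s+\ip{u_j}{\beta(\tau)-\beta(r_{j-1})}.
\]
By Bessel's inequality and Lemma~\ref{lem:posterior}, the squares of the second and third terms have total expectation at most $Cn\tau^2=CT$. Given the past, the last term is a centered Gaussian with variance at most $\tau$. There are at most $T^2$ probes. Hence $\E\sum'I_j^2\le CT^2$.

\emph{Step 4: all probes are early.} The norm $\|\zeta_j\|$ is independent of $I_j$ and of whether probe $j$ is early. Also, $\E\|\zeta_j\|^{-2}=1/(m-j-1)\le2/m$. By \eqref{eq:innovation}, $\E\sum'\gamma_j^2\le CT^2/m$. If some probe is not early, then $\sum'\gamma_j^2>\tau$. This has probability at most $CT^2/(m\tau)=CT^{-8}$.

Finally, \eqref{eq:resid} and Lemma~\ref{lem:posterior} give
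\[
\E\sum\nolimits'\ip{u_j}s^2\le CT^2+2\E\|\hat s\|^2\le CT^2+Cn\tau\le CT^{21}.
\]
With probability at least $1-C/T$, all probes are early and this sum is at most $T^{22}$. Now apply \eqref{eq:overlap}.
\end{proof}

\subsection{Theorem~\ref{thm:main}}

\begin{proof}
Let $K=L/6$ and $T=\lfloor c_3\sqrt K/\varepsilon^2\rfloor$. Choose $c_3\le1$ so small that the bound on $\|y\|$ in Proposition~\ref{prop:landscape}(i) gives
\[
\varepsilon\|y\|\le\min(c_1,c_2/4)\,K^{1/4}\sqrt N .
\]
For $L\ge C$ and $\varepsilon\le c$, the hypotheses of Propositions~\ref{prop:landscape} and~\ref{prop:hide} hold. Also, $c\sqrt L/\varepsilon^2\le T/4$ if $c$ is small. We use the distribution \eqref{eq:instance} conditioned on $\mathcal E$. Its dimension is $n=T^{41}$.

Suppose that $\mathcal E$ holds and that $\hat x$ is within $\varepsilon\|y\|$ of an $\varepsilon$-critical point $x$. By Proposition~\ref{prop:landscape}, $\|\hat x-x_\circ\one\|\le CT^2\sqrt N=CT^{22}$ and
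\[
\mathcal O(\hat x)\ge\mathcal O(x)-2\sqrt N\,\|\hat x-x\|\ge\tfrac12c_2N=\tfrac12c_2T^{40}.
\]
For large $T$, this violates the inequality in Proposition~\ref{prop:hide}. So its probability given $\mathcal E$ is at most $2C/T\le1/10$.
\end{proof}

\subsection{Corollaries~\ref{cor:threshold} and~\ref{cor:solver}}

\begin{proof}
The redistributed loss $\frac12\|Ax-y\|^2+\bar g(x)$ is $(\mu-\rho)$-strongly convex if $\mu>\rho$. The proximal gradient method then converges linearly, as it does for the lasso whenever $\mu>0$. If $\mu=\rho$, the redistributed loss is convex, and FISTA-G needs $O(1/\varepsilon)$ products. If $\mu<\rho=\rho_0$, apply Proposition~\ref{prop:upper} and Theorem~\ref{thm:main}.

For Corollary~\ref{cor:solver}, let the solver run the proximal gradient method with stepsize $1/L$. Each step uses two products and multiplies the distance to $x_h$ by at most $1-\mu/L$. So a call can be simulated with $C\log(1/\vartheta)$ products, and Theorem~\ref{thm:main} applies.
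\end{proof}

\subsection{Corollary~\ref{cor:lift}}

\begin{proof}
Let $g$ be the group or spectral regularizer. In both cases $g+\frac\rho2\|\cdot\|^2$ is convex, since $\kappa(z)+\rho z^2/2$ is convex and nondecreasing. In the spectral case this uses the fact that a convex, absolutely symmetric function of the singular values is convex \citep{lewis}.

The function $g$ is invariant under a finite group $\mathfrak G$ of isometries. For groups of variables, $\mathfrak G$ is generated by negating all coordinates but the first of each group. For square matrices, it consists of the maps $X\mapsto ZXZ$ with $Z$ a diagonal sign matrix. Identify the fixed subspace of $\mathfrak G$ with $\R^n$, and let $\Pi$ be the projection onto it. On this subspace, $g$ is the regularizer in \eqref{eq:pro}. For $(A,y)$ from Theorem~\ref{thm:main}, define
\[
\tilde F(X)=\tfrac12\|A\Pi X-y\|^2+\tfrac L2\|X-\Pi X\|^2+g(X).
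\]
This is a penalized least squares problem with the same spectral bounds and the same norm of the response. A product with its design costs one product with $A$ or $A^\top$.

Let $\Xi\in\partial\tilde F(X)$ and $\pi\in\mathfrak G$. Then $\pi\Xi\in\partial\tilde F(\pi X)$ and $\Pi(X-\pi X)=0$. Hence
\[
\ip{\Xi-\pi\Xi}{X-\pi X}\ge(L-\rho)\|X-\pi X\|^2 .
\]
For $L\ge2\rho$, this gives $\|X-\pi X\|\le2\|\Xi\|/\rho$. Averaging over $\pi$ gives $\|X-\Pi X\|\le2\|\Xi\|/\rho$.

The map $\mathcal P(X)=\arg\min_{X'}\tilde F(X')+\rho\|X'-X\|^2$ is $2$-Lipschitz, and $X=\mathcal P(X+\Xi/(2\rho))$. By uniqueness and invariance, $x=\mathcal P(\Pi X)$ lies in the fixed subspace. So it minimizes $F+\rho\|\cdot-\Pi X\|^2$ there. It follows that $\|x-\Pi X\|\le C\|\Xi\|$ and $\dist(0,\partial F(x))\le C\|\Xi\|$. Now apply Theorem~\ref{thm:main}, with $C\varepsilon$ in place of $\varepsilon$, to the output $\Pi X$.
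\end{proof}

\subsection{Corollary~\ref{cor:qp}}

\begin{proof}
Take MCP with unit parameters, so that $\kappa(|x|)=|x|+\min_{|z|\le1}(z^2/2-zx)$. Use Theorem~\ref{thm:main} with $\mu=1/2$ and $L=C$. For $x^+,x^-\ge0$, $z\in[-1,1]^n$ and $x=x^+-x^-$, let
\[
q(x^+,x^-,z)=\tfrac12\|Ax-y\|^2-\tfrac12\|y\|^2+\ip\one{x^++x^-}+\tfrac12\|z\|^2-\ip zx .
\]
Then $q(0)=0$ and $q\ge F(x)-\|y\|^2/2$, so we may take $\Gamma=\|y\|^2/2$. The Hessian has norm at most $C$. A Hessian product costs two products with $A$ or $A^\top$, and the linear term costs one.

Suppose that the KKT residual is $r$. The conditions for $z$ show that $z$ is within $r$ of the projection of $x$ onto $[-1,1]^n$. This projection equals $-\nabla\bar g(x)$. The conditions for $x^\pm$ show that $z-A^\top(Ax-y)$ is within $r$ of $\partial\|x\|_1$. Hence $\dist(0,\partial F(x))\le2r$. If $r\le\varepsilon\sqrt\Gamma$, then $x$ is $\sqrt2\,\varepsilon$-critical, and Theorem~\ref{thm:main} applies.
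\end{proof}

\end{document}
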